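# Ordered Selection with a Single Covariate: Root-$n$ Estimation and Fractal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an ordered selection model, the bias in an interior category is the average of one unknown function between two thresholds. I ask what this restriction reveals when there is a single continuous covariate, no excluded variable, and the thresholds determine the covariate. For hump-shaped thresholds, the answer depends on an interval map constructed from the choice probabilities. Without overlap between the humps, the outcome slope is unidentified. Under a covering condition, it is generically $\sqrt n$-estimable. Between these cases, it can be identified from a Cantor set, with minimax rate $n^{-r/(2r+1-\delta)}$, where $r$ measures smoothness and $\delta$ is the Hausdorff dimension of the set. Quadratic probit thresholds already produce every $\delta\in[0,1)$. One two-step estimator attains all these rates with estimated thresholds.

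## 1 Introduction

Kim (2026) extends the selection model of Heckman (1979) to ordered categories and observes that the correction for an interior category, although it has two arguments, is generated by a univariate function. That paper proves $\sqrt n$-consistency under this restriction when the two thresholds fill a rectangle, which requires two continuous covariates. Its single-covariate results for ordered selection use a common index. Identification then comes from matching covariate values with equal selection probabilities, as in Kim and Lee (2026).

This paper asks whether one covariate can suffice when no such match exists, and at what rate. The situation is easy to reach. If both thresholds are quadratic in age and peak at different ages, they determine age, and the residual variation used by Robinson (1988) is zero.

The following probit thresholds illustrate the answer:
$$
s(x)=\Phi\Big(a-\frac{x^2}{40}\Big),\qquad t(x)=\Phi\Big(a+\frac{26-(x-1)^2}{40}\Big). \tag{1.1}
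$$
Exclude countably many intercepts $a$. If the covariate has support $[-4,4]$, the slope is unidentified. On $[-8,8]$, it is $\sqrt n$-estimable. On $[-4.5,4.5]$, it is identified, and its minimax rate is determined by the dimension of a Cantor set.

The reason is that selection bias can be removed by any signed weighting of covariate values that gives each latent type zero total weight. I construct such weightings from invariant measures of an expanding map. An invariant density yields the parametric rate. When almost every orbit escapes, the identifying information concentrates on the orbits that remain. I also propose an estimator that attains the minimax rate without knowing which case applies.

The results relate to irregular identification (Chamberlain 1986; Khan and Tamer 2010). The closest rate result is that of Chen and Gao (2026), whose exponent for integrals over a submanifold depends on its integer dimension. Here a fractional dimension arises for an ordinary regression slope, with analytic thresholds and a covariate density bounded away from zero. Chains of matched points are used for identification with instruments by D'Haultfœuille and Février (2015), Torgovitsky (2015), and Feng (2020). Alternating paths and annihilating measures are classical in approximation by sums of univariate functions (Diliberto and Straus 1951; Marshall and O'Farrell 1983).

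For estimation, I use the modulus of continuity and minimax weights of Donoho (1994) and Armstrong and Kolesár (2018). The weights are applied to residuals, as in Hirshberg and Wager (2021), with a first-stage adjustment of the form in Newey (1994).

Section 2 gives the model and the rates, and Section 3 the estimator. Section 4 treats quadratic thresholds, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Ordered Selection Model

Fix an interior category $k$ in the threshold model of Kim (2026, Section 2.1). The scalar covariate $X$ has support $\mathcal X=[\underline x,\bar x]$, and the latent type $U\sim\operatorname{Unif}(0,1)$ is independent of $X$. Selection and the potential outcome satisfy
$$
D=k\iff s(X)\le U<t(X),\qquad E[Y\mid X,U]=\beta X+A'(U),
$$
with $D<k$ below this interval and $D>k$ above it. The unknown function $A'$ includes the intercept. The thresholds are $C^\infty$, with $0<s<t<1$. The data are $n$ i.i.d. copies of $(X,D,TY)$, where $T=\mathbf 1[D=k]$.

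Write $p=t-s$ and $\partial B=B\circ t-B\circ s$. Then
$$
E[TY\mid X=x]=m_{\beta,A}(x),\qquad m_{b,B}(x):=b\,xp(x)+\partial B(x). \tag{2.1}
$$

Let $\|B\|_{(j)}=\max_{0\le i\le j}\|B^{(i)}\|_\infty$ be the $W^{j,\infty}$ norm and $\|\cdot\|_2$ the Lebesgue $L^2$ norm. Fix an integer $r\ge2$ and a large constant $M$. For given thresholds, $\mathcal P$ contains the distributions such that $X$ has a density in $[1/M,M]$ and
$$
|\beta|\le M,\quad \|A\|_{(r)}\le M,\quad E[Y^4\mid X,D=k]\le M,\quad \operatorname{Var}(Y\mid X,D=k)\ge 1/M .
$$
Positive constants $c,C$ may depend on $r$, $M$, and the thresholds. Define
$$
\omega(\varepsilon)=\sup\{b:\ |b|\le1,\ \|B\|_{(r)}\le1,\ \|m_{b,B}\|_2\le\varepsilon\},\qquad \omega_n=\omega(n^{-1/2}).
$$
Under the assumptions below, Theorem 2 shows that $\omega_n$ is the minimax rate for $\beta$.

### 2.1 Contrasts that remove selection bias

A *contrast* is a finite signed measure $\nu$ on $\mathcal X$ such that
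$$
\int \mathbf 1[s(x)\le u<t(x)]\,d\nu(x)=0\quad\text{for every }u .
$$
Equivalently, $\nu$ has the same image under $s$ and $t$, or $\int\partial B\,d\nu=0$ for all continuous $B$.

A contrast is *relevant* if $\int xp\,d\nu\ne0$. Integrating (2.1) against a relevant contrast identifies $\beta$. A measure has *order* $d\in[0,1]$ if $|\nu|(K)\le C|K|^d$ for every interval $K$ of positive length. Order one means a bounded density, while order zero permits atoms.

**Assumption 1 (Relevance).** For each $d\in[0,1]$, if a nonzero contrast of order $d$ exists, then a relevant one of order $d$ exists.

This assumption does not assert that any contrast exists, and it holds generically.

**Proposition 1.** *For any thresholds, the shifted pair $\Phi(a+\Phi^{-1}(s))$, $\Phi(a+\Phi^{-1}(t))$ satisfies Assumption 1 for all but countably many $a\in\mathbb R$.*

### 2.2 Hump-shaped thresholds

**Assumption 2 (Shape).** Each threshold has exactly one critical point, an interior maximum with negative second derivative. The peaks satisfy $x_s<x_t$ and $s(x_t)>\max\{s(\underline x),s(\bar x)\}$. The map $x\mapsto(s(x),t(x))$ is one-to-one.

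The order of the peaks is a sign convention for $X$. The last condition rules out all matching on the pair of controls.

Define the *core*, the interval between the peaks, and the *overlap* by
$$
\mathcal C=[x_-,x_+]=\{x:s(x)\ge\max(s(\underline x),s(\bar x))\},\qquad I=[x_s,x_t],\qquad O=s(\mathcal C)\cap t(\mathcal C).
$$

**Proposition 2.** *Suppose that (i) $s'$ or $t'$ has no zero, or (ii) Assumption 2 holds and $O$ is empty. Then $xp=\partial B$ for some $B$ with $\|B\|_{(r)}<\infty$, so (2.1) by itself places no restriction on $\beta$.*

Each threshold must therefore have a critical point. Under Assumption 2, separated threshold ranges, which Kim (2026) imposes for inference with two-dimensional support, preclude identification.

To describe the effect of overlap, let $\sigma(x)$ be the point across $x_s$ with the same value of $s$. Define $\tau(x)$ likewise for $x_t$ and $t$. Starting from $x\in\mathcal C$, apply $\sigma$ whenever the current point is left of $I$, and $\tau$ whenever it is right of $I$. After boundedly many steps, this reaches a point $\pi(x)\in I$.

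Since $\pi$ is invariant under both reflections, there are *folding maps* $\pi_s,\pi_t$ with
$$
\pi=\pi_s\circ s=\pi_t\circ t\quad\text{on }\mathcal C .
$$
On $O$, these maps are continuous and piecewise smooth, and they reverse direction only when their value is a peak. Their speeds $|\pi_s'|,|\pi_t'|$ are continuous, positive, and finite, except that $|\pi_s'|=\infty$ at $\max O$. Appendix A.2 verifies these statements.

**Assumption 3 (Unequal speeds).** On some compact interval $O_1\subseteq O$, one folding map is everywhere strictly faster than the other and maps $O_1$ onto $I$.

### 2.3 Identification and rates

If $J=\pi_t(O)$ contains neither peak, then $\pi_t$ is one-to-one on $O$. In that case, define
$$
F=\pi_s\circ(\pi_t|_O)^{-1}:J\to I,\qquad \Lambda=\{y\in J:F^j(y)\in J\text{ for all }j\ge1\},\qquad \delta=\dim_H\Lambda .
$$

**Theorem 1.** *Under Assumptions 1–3, $\beta$ is point identified and $cn^{-1/2}\le\omega_n\le Cn^{-r/(2r+1)}$. Moreover:*

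*(i) (Covering.) If the slower folding map also maps $O_1$ onto $I$, and $\max O\notin O_1$, then $\omega_n\asymp n^{-1/2}$.*

*(ii) (Escape.) If $O_1=O$ and $J$ contains neither peak, then $\delta<1$ and*
$$
\omega_n=n^{-r/(2r+1-\delta)+o(1)} .
$$
*If also $\pi_s(\min O)\notin J$, then $\omega_n\asymp n^{-r/(2r+1-\delta)}$.*

All the conditions, and $\delta$ itself, depend only on the choice probabilities.

*Remark 1 (Residual rank).* The structural residual variance $\Sigma^{\rm str}$ of Kim (2026, Proposition A.1) is comparable to $\inf_B\|m_{1,B}\|_2^2$. The proof shows that it is positive in case (i). In case (ii) it is zero, although $\beta$ is identified.

*Remark 2 (Discrete covariates).* Add $W'\beta_W$ to the outcome equation, with $W$ discrete, and suppose the stratum $W=0$ satisfies Assumptions 1–3. Lemma A.4 identifies $A'$ on the range of that stratum's thresholds. Any stratum $w$ with a selection interval inside this range then reveals $w'\beta_W$.

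## 3 Estimation and Inference

### 3.1 Two-step estimation

Split the sample in half. In the first half, regress $\mathbf 1[D<k]$, $\mathbf 1[D\le k]$, and $TY$ linearly on $X$ within each of $\lceil n^{2/11}\rceil$ equal cells. Call the fits $\hat s,\hat t,\bar m$, truncating the first two to $[0,1]$. Let $\hat m_{b,B}$ be $m_{b,B}$ evaluated at these thresholds. The pilot $(\tilde\beta,\tilde A)$ minimizes $\|\bar m-\hat m_{b,B}\|_\infty$ over $|b|\le M$ and $\|B\|_{(r)}\le M$.

From now on, $i$ indexes the second half, with $\hat s_i=\hat s(X_i)$ and $\hat t_i=\hat t(X_i)$. Form the residuals
$$
\begin{aligned}
\hat\rho_i=T_i(Y_i-\tilde\beta X_i)&-\tilde A(\hat t_i)-\tilde A'(\hat t_i)(\mathbf 1[D_i\le k]-\hat t_i)\\
&+\tilde A(\hat s_i)+\tilde A'(\hat s_i)(\mathbf 1[D_i<k]-\hat s_i).
\end{aligned}
$$
With $\gamma_n=n^{-1/6}$, let
$$
\mathcal B_n=\{(b,B):\ |b|\le\gamma_n,\ \|B\|_{(r)}\le2M,\ |B'(\hat s_i)|\vee|B'(\hat t_i)|\le\gamma_n\text{ for all }i\}.
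$$
This set is convex, symmetric, and compact in $\mathbb R\times C^1[0,1]$. For $\lambda>0$, solve the concave program
$$
(\hat b,\hat B)\in\arg\max_{(b,B)\in\mathcal B_n,\ b>0}\Big\{\lambda^2\log b-\tfrac12\sum_i\hat m_{b,B}(X_i)^2\Big\}. \tag{3.1}
$$
The weights, estimator, and standard error are
$$
\psi_i=\frac{\hat b\,\hat m_{\hat b,\hat B}(X_i)}{\lambda^2},\qquad
\hat\beta=\tilde\beta+\sum_i\psi_i\hat\rho_i,\qquad
\hat v=\Big(\sum_i\psi_i^2\hat\rho_i^2\Big)^{1/2}.
$$
The procedure uses $r$ and $M$. It requires neither the folding maps nor $\delta$.

### 3.2 Optimality and inference

**Theorem 2.** *(i) For any thresholds, there is $c>0$ such that every estimator $\check\beta$, even one using the true thresholds, satisfies $\sup_{P\in\mathcal P}P(|\check\beta-\beta|\ge c\,\omega_n)\ge1/4$.*

*Under Assumptions 1–3, the following hold uniformly over $\mathcal P$.*

*(ii) With $\lambda=1$, $\hat\beta-\beta=O_p(\omega_n)$. The interval $\hat\beta\pm(2\hat b+z_{1-\alpha/2}\hat v)$ has length $O_p(\omega_n)$ and asymptotic coverage at least $1-\alpha$.*

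*(iii) If $\omega_n\asymp n^{-1/2}$ and $\lambda=1/\log n$, then $(\hat\beta-\beta)/\hat v\to_d N(0,1)$, and $\sqrt n\,\hat v$ is bounded above and away from zero in probability.*

Thus estimating the thresholds does not slow the rate, even when they determine a Cantor set that carries the identifying information.

## 4 Application: Quadratic probit thresholds

Measure $X$ so that $x_s=0$ and $x_t=1$. Concave quadratic probit thresholds can then be written as
$$
s(x)=\Phi(a-\kappa_0x^2),\qquad t(x)=\Phi\big(a+\kappa_0\kappa\{\xi_0^2-(x-1)^2\}\big),
$$
with $\kappa_0,\kappa,\xi_0>0$. Maintain $s<t$ on $\mathcal X$ and suppose the core is $[-\ell,\ell]$ with $\ell>1$. Put
$$
\xi_1=\ell+1,\qquad \eta_1=\{\kappa(\xi_1^2-\xi_0^2)_+\}^{1/2}.
$$
When the overlap is nonempty, $\xi_1-\xi_0$ and $\eta_1$ are the covariate distances over which $t$ and $s$ traverse it.

**Corollary 1.** *The following hold for all but countably many $a$, given the other parameters.*

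*(i) If $\xi_1<\xi_0$, the slope is not identified.*

*(ii) If $\xi_1-\xi_0>2$ and $\eta_1>6$, the minimax rate is $n^{-1/2}$ and Theorem 2(iii) applies.*

*(iii) For every $\delta\in[0,1)$, there are $\kappa,\xi_0,\ell$ for which the minimax rate on $\mathcal X=[-\ell,\ell]$ is exactly of order $n^{-r/(2r+1-\delta)}$.*

In (1.1), $\kappa=1$ and $\xi_0=\sqrt{26}$. Part (i) applies at $\ell=4$ and part (ii) at $\ell=8$. At $\ell=4.5$, the formulas in Appendix A.5 give $J=[\sqrt{26}-5,\,1/2]$ and $\pi_s(\min O)=\sqrt{17}/2-2\notin J$. Two branches of $F$ cover $J$, so the sharp rate in Theorem 1(ii) holds with $0<\delta<1$.

## 5 Conclusion

One continuous covariate can give $\sqrt n$ inference in an ordered selection model even when the thresholds determine that covariate. The same quadratic specification also produces every slower exponent down to $r/(2r+1)$, as well as complete failure of identification. I have not classified all hump-shaped designs. For those that satisfy Assumptions 1–3 but neither case of Theorem 1, the estimator is rate optimal, but the exponent remains to be computed.

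## Appendix A Technical proofs

### A.1 Generic relevance

**Proof of Proposition 1.** The contrasts do not depend on $a$, since both thresholds undergo the same increasing transformation.

Let $\nu\ne0$ be a contrast of order $d$. If $x^j\nu$ were a contrast for every $j$, polynomial approximation in $L^1(|\nu|)$ would make $|\nu|$ a contrast. This is impossible because $p=\partial B$ for $B(u)=u$, while $\int p\,d|\nu|>0$. Replacing $\nu$ by a suitable $x^j\nu$, I may therefore assume that $x\nu$ is not a contrast.

Let $\varrho\ne0$ be the difference between the images of $x\nu$ under $\Phi^{-1}\circ t$ and $\Phi^{-1}\circ s$. If $p_a$ is the shifted category probability, then
$$
\int xp_a\,d\nu=\int\Phi(a+v)\,d\varrho(v).
$$
This is analytic in $a$. Its derivative is a Gaussian convolution of a nonzero measure and so is not identically zero. Hence $\nu$ is relevant outside a countable set of shifts.

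Apply this argument to each attained rational order and, if it is attained, to the largest order. This suffices because a measure of order $d$ has every lower order. ∎

### A.2 Folding the support

Maintain Assumption 2. For $x\in(x_s,x_t]$, $t(x)>t(\sigma x)$. Injectivity of $(s,t)$ extends this inequality to $(x_s,x_+]$. Thus $\tau$ is defined on $[x_t,x_+]$ and satisfies $\tau x>\sigma x$ there. By compactness, $\sigma\tau x\le x-c$, so the iteration defining $\pi$ stops in boundedly many steps. Also, $O=[t(x_-),s(x_s)]$ when it is nonempty.

The Morse lemma makes $\sigma$ and $\tau$ smooth, with derivative $-1$ at their fixed points. Near $x_s$, $\pi=\max(\mathrm{id},\sigma)$, and near $x_t$, $\pi=\min(\mathrm{id},\tau)$. Elsewhere, $\pi$ is locally one of these maps, or the identity, composed with a diffeomorphism. The only critical value of $s$ or $t$ in $O$ is $s(x_s)$. The properties stated in Section 2.2 follow.

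**Lemma A.1 (Decomposition).** *There are linear maps $f\mapsto f_s,f_t$, preserving continuity and smoothness and bounded in each norm $\|\cdot\|_{(j)}$, with $f=f_t\circ t-f_s\circ s$ on $\mathcal C$. Put $Rf=f_t-f_s$ on $O$.*

*(a) If $f=B_1\circ t-B_2\circ s$, then $G=(B_2-f_s)\circ s|_I$ satisfies*
$$
B_1=f_t+G\circ\pi_t,\qquad B_2=f_s+G\circ\pi_s,\qquad Rf=B_1-B_2+G\circ\pi_s-G\circ\pi_t
$$
*on $t(\mathcal C)$, $s(\mathcal C)$, and $O$, respectively.*

*(b) If a probability measure $\mu$ of order $d$ on $O$ has the same image under $\pi_s$ and $\pi_t$, then a nonzero contrast of order $d$ exists.*

*(c) Suppose $O$ is not a singleton. Let $f,G,e$ be smooth on $\mathcal X,I,[0,1]$, respectively. Suppose $G$ vanishes near the peaks and $e=Rf-G\circ\pi_s+G\circ\pi_t$ on $O$. Then some $B$ satisfies*
$$
f-\partial B=e\circ t\ \text{ on }\mathcal X,\qquad \|B\|_{(r)}\le C(\|f\|_{(r)}+\|G\|_{(r)}+\|e\|_{(r)}).
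$$

*Proof.* Choose a smooth $\zeta$ on $I$ that equals one near $x_s$ and zero near $x_t$. Set $\varphi_t=\zeta f$ and $\varphi_s=(\zeta-1)f$ on $I$. Extend them to $\mathcal C$ by the finite recursion
$$
\varphi_s=\varphi_s\circ\sigma,\quad \varphi_t=\varphi_s+f\quad(x<x_s);\qquad
\varphi_t=\varphi_t\circ\tau,\quad \varphi_s=\varphi_t-f\quad(x>x_t).
$$
The pair $(\varphi_s,\varphi_t)$ equals $(0,f)$ near $x_s$ and $(-f,0)$ near $x_t$, so the recursion preserves smoothness. The invariances give $\varphi_s=f_s\circ s$ and $\varphi_t=f_t\circ t$. Each function vanishes near the critical point of its own threshold, so no derivatives are lost.

For (a), $(B_1-f_t)\circ t=(B_2-f_s)\circ s$ is invariant under both reflections. It therefore equals $G\circ\pi$.

For (b), define $\nu$ by $\int f\,d\nu=\int Rf\,d\mu$. On each of finitely many intervals, $Rf$ is a finite sum of bounded multiples of $f$ composed with bi-Lipschitz maps. Hence $\nu$ has order $d$. By (a),
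$$
\int(B_1\circ t-B_2\circ s)\,d\nu=\int(B_1-B_2)\,d\mu,
$$
so the images of $\nu$ under $s$ and $t$ both equal $\mu$.

For (c), set $B=f_s+G\circ\pi_s$ on $s(\mathcal C)$ and $B=f_t+G\circ\pi_t-e$ on $t(\mathcal C)$. These functions are smooth and agree on $O$. If $O$ is empty, interpolate across the gap. Then $f-\partial B=e\circ t$ on $\mathcal C$.

The set $\mathcal X\setminus\mathcal C$ lies on one side of $x_s$. On that side, extend $B$ downward by
$$
B(s(x))=B(t(x))-f(x)+e(t(x)).
$$
This identity already holds just inside the core, so no kink arises. Since $t-s\ge\min p>0$, finitely many steps suffice, and the norm bound is preserved. Taylor polynomials extend $B$ to $[0,1]$. ∎

**Proof of Proposition 2.** For (ii), use Lemma A.1(c) with $f=xp$ and $G=e=0$.

For (i), suppose $s'$ has no zero. Extend $\vartheta=t\circ s^{-1}$ smoothly to $\mathbb R$ with $\vartheta(u)\ge u+c$, and extend $\varphi=(xp)\circ s^{-1}$ smoothly with compact support. The locally finite sum $B=-\sum_{j\ge0}\varphi\circ\vartheta^j$ solves $B\circ\vartheta-B=\varphi$. If $t'$ has no zero, exchange the thresholds and reverse the signs. ∎

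### A.3 Identification and rates

**Lemma A.2.** *A relevant contrast of order $d$ implies $\omega(\varepsilon)\le C\varepsilon^{2r/(2r+1-d)}$.*

*Proof.* Let $f=m_{b,B}$ with $|b|,\|B\|_{(r)}\le1$. Partition $\mathcal X$ into cells $K$ of length comparable to $h$. Taylor's theorem and equivalence of norms on polynomials give
$$
\sup_K|f|\le C(h^{-1/2}\|f\|_{L^2(K)}+h^r).
$$
Since $\sum_K|\nu|(K)^2\le Ch^d$, Cauchy–Schwarz yields
$$
|b|\le C\Big|\int f\,d\nu\Big|\le C\big(h^{(d-1)/2}\|f\|_2+h^r\big).
$$
Take $h=\varepsilon^{2/(2r+1-d)}$. ∎

I use two published results.

**(LY)** A piecewise $C^2$ map of a compact interval into itself, with $\inf|F'|>1$, has an invariant probability density of bounded variation (Lasota and Yorke 1973, Theorem 1).

**(CC)** Let $g_1,\dots,g_N$ be smooth contractions of a compact interval $L$ into itself, with nonvanishing derivatives and disjoint images. For a word $w=w_1\cdots w_l$, put $g_w=g_{w_1}\circ\cdots\circ g_{w_l}$ and $L_w=g_w(L)$. Then $|g_w'|\asymp|L_w|$ and $|L_{vw}|\asymp|L_v||L_w|$ uniformly. The limit set has Hausdorff dimension $\delta_0<1$, which depends continuously on the maps in $C^2$. It carries a probability measure $\mu$ of order $\delta_0$, invariant under the map with inverse branches $g_j$, such that $\mu(L_w)\asymp|L_w|^{\delta_0}$ (Falconer 1997, Chapters 4–5; Palis and Takens 1993, Chapter 4). For $N=1$, the limit set is a point and $\delta_0=0$.

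*Coding in the escape case.* Assume the conditions of Theorem 1(ii). Since $|\pi_s'|$ is infinite at $\max O$, $\pi_s$ is the faster map, and $\inf|F'|>1$. Put $y_*=\pi_t(\min O)$, an endpoint of $J$. Every monotone branch of $F$ maps onto $I$, except possibly the one ending at $y_*$. There are two cases.

(α) If $F(y_*)=\pi_s(\min O)\notin J$, set $J^+=J$.

(β) Otherwise, prolong the last branch smoothly beyond $y_*$, with $|F'|>1$, until it maps onto $I$. Do this steeply enough that the enlarged domain $J^+$ stays inside $\operatorname{int}I$.

Choose a compact interval $L\subset\operatorname{int}I$ with $J^+\subset\operatorname{int}L$. In case (α), also require $F(y_*)\notin L$. The image of each branch then covers $L$ or misses it. The inverse branches $g_1,\dots,g_N:L\to J^+$ satisfy (CC), with $N\ge1$.

Call a word *admissible* if $L_v$ meets $J$ for each of its suffixes $v$. Subwords of admissible words are admissible. The set $\Lambda$ consists of the points coded by sequences whose prefixes are all admissible. In case (α), every word is admissible and $\delta=\delta_0$.

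The next lemma handles case (β) by the Markov-diagram method of Hofbauer (1979); see Raith (1989) for general dimension formulas.

**Lemma A.3.** *The dimension satisfies $\delta<1$, and $\sum_{w\ \rm admissible}|L_w|^d<\infty$ for every $d>\delta$. For every $0<d<\delta$, $\Lambda$ carries an $F$-invariant probability measure of order $d$. In case (α), it carries one of order $\delta$.*

*Proof.* Case (α) follows from (CC). In case (β), let $\delta^*$ be the infimum of the $d>0$ for which the series converges. Covering $\Lambda$ by admissible intervals gives $\delta\le\delta^*\le\delta_0<1$. It suffices to construct an invariant measure of each order $d\in(0,\delta^*)$, because the mass distribution principle then gives $\delta=\delta^*$. Fix $d<d'<\delta^*$.

*States.* The *state* of an admissible word is the length of its longest suffix $v$ with $y_*\in L_v$. Such a suffix is an initial segment of the unique code of $y_*$. Every longer suffix has its interval inside $J\setminus\{y_*\}$, and this remains true when letters are appended. Consequently, the admissibility and state of $wz$ depend only on $z$ and the state of $w$.

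Call $z$ a *loop* at a state if it leads from that state back to it. Fix an integer $q$. Cutting at last visits to states at most $q$ divides any admissible word into at most $q+1$ loops and $q+1$ *high pieces*. A high piece starts from a state at most $q$, and all its intermediate states exceed $q$.

*Counting high pieces.* In a high piece of length $l$, every letter but the last ends a block of length greater than $q$ that is an initial segment of the code of $y_*$. These blocks start at most $q$ positions before the piece.

A minimal subfamily covering those letters uses each position at most twice, so it has at most $2(l+q)/q$ blocks. Their starting positions determine the covered letters. The number of high pieces is therefore at most
$$
N\sum_{j\le2(l+q)/q}\binom{l+q}{j}\le C_qe^{\theta_ql},\qquad \theta_q\to0\ \text{ as }q\to\infty .
$$
Interval lengths decay geometrically in $l$. For large $q$, the sum of $|L_z|^{d'}$ over high pieces thus converges.

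*Extracting a subsystem.* The full series diverges at $d'$. Since $|L_{vw}|\asymp|L_v||L_w|$, the series over loops at some state must also diverge at $d'$. The sums of $|L_z|^d$ over such loops of length $l$ are then unbounded in $l$.

Choose $l$ so that this sum exceeds the distortion constants in (CC). The sums over concatenations of these loops then tend to infinity, so the loops form a system of dimension greater than $d$. Its limit set lies in $\Lambda$ and, by (CC), carries an $F^l$-invariant measure of order $d$. Averaging its images under $F^0,\dots,F^{l-1}$ gives the required measure. ∎

**Proof of Theorem 1.** The folding maps turn only at the peaks. Hence a folding map that carries $O_1$ onto $I$ carries some subinterval of $O_1$ one-to-one onto $I$.

Invert the faster map on such a subinterval and compose with the slower map. This gives a contraction $g:I\to I$. Its fixed point supplies a level $u$ with $\pi_s(u)=\pi_t(u)$. Lemma A.1(b) and Assumption 1 give a relevant contrast of order zero. Identification follows, and Lemma A.2 gives the general upper bound. Taking $B=0$ gives $\omega(\varepsilon)\ge c\varepsilon$.

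*Covering.* Instead invert the slower map and compose with the faster one. The resulting map of $I$ satisfies (LY), because $\max O\notin O_1$. Pulling its bounded invariant density back to $O_1$ gives a measure as in Lemma A.1(b) with $d=1$. Assumption 1 and Lemma A.2 prove (i).

*Escape: upper bound.* Pull the measures in Lemma A.3 back to $O$ through $\pi_t$. Then apply Lemma A.1(b), Assumption 1, and Lemma A.2. If $\delta=0$, use the general upper bound.

*Escape: lower bound.* Choose a smooth $\chi$ supported in $\operatorname{int}L$ with $\chi\circ\pi_t=R(xp)$ on $O$. Let $\chi_w=\chi\circ g_w^{-1}$ on $L_w$, extended by zero. Then
$$
\|\chi_w\|_{(r)}\le C|L_w|^{-r}. \tag{A.1}
$$
To see this, write $\log|g_w'|=\sum_i\log|g_{w_i}'|\circ g_{w_{i+1}\cdots w_l}$. Suppose the derivatives of orders $1,\dots,j$ of every $g_v$ are $O(|L_v|)$. The same derivatives of this sum are then bounded by a geometric series, so $g_w^{(j+1)}=O(|L_w|)$. By induction, $g_w/|L_w|$ has bounded derivatives. Its first derivative is bounded away from zero, and (A.1) follows.

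For small $h$, define
$$
\mathcal W=\{w\text{ admissible}:|L_w|>h\},\qquad
\mathcal E=\{jw\text{ admissible}:|L_{jw}|\le h<|L_w|\},
$$
where $j$ is a single letter and $\mathcal W$ includes the empty word. Put
$$
G=-\sum_{w\in\mathcal W}\chi_w,\qquad E=\sum_{v\in\mathcal E}\chi_v .
$$

For $y\in J$ and $w\in\mathcal W$, $\chi_w(F(y))=\sum_j\chi_{jw}(y)$, and only admissible words $jw$ contribute. Every nonempty word $jw\in\mathcal W$ has $w\in\mathcal W$. The sums therefore telescope:
$$
\chi-G\circ F+G=E\quad\text{on }J. \tag{A.2}
$$

The intervals $L_w$ containing a given point are nested and shrink geometrically. Those indexed by $\mathcal E$ have lengths in $[ch,h]$, so their overlap is bounded. By (A.1),
$$
\|G\|_{(r)}+\|E\|_{(r)}\le Ch^{-r},\qquad
\|E\|_2^2\le C\sum_{v\in\mathcal E}|L_v|\le Ch^{1-d}\sum_{v\in\mathcal E}|L_v|^d .
$$
The last sum is bounded for $d\in(\delta,1]$ by Lemma A.3. In case (α), it is also bounded for $d=\delta$, because $|L_v|^\delta\asymp\mu(L_v)$ and the overlap is bounded.

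Extend $\pi_t|_O$ as a diffeomorphism to a neighborhood of $O$ lying below $\max t$. Let $e$ be $E\circ\pi_t$ times a fixed cutoff that is supported there and equals one on $O$. Since $t'$ is bounded away from zero on the preimage of that support, $\|e\circ t\|_2\le C\|E\|_2$. By (A.2) and Lemma A.1(c), some $B$ satisfies
$$
\|B\|_{(r)}\le Ch^{-r},\qquad \|xp-\partial B\|_2\le Ch^{(1-d)/2}.
$$
The pair $ch^r(1,-B)$, with $h=\varepsilon^{2/(2r+1-d)}$, gives $\omega(\varepsilon)\ge c\varepsilon^{2r/(2r+1-d)}$. Take $d=\delta$ in case (α), and let $d\downarrow\delta$ otherwise. ∎

### A.4 Two-step estimation and inference

**Lemma A.4 (Stability).** *Under Assumptions 1–3, suppose $|b|,\|B\|_{(2)}\le2M$ and $\|m_{b,B}\|_\infty\le\varepsilon\le1/2$. Then $|b|\le C\varepsilon$, and $|B'|\le C\{\varepsilon\log(1/\varepsilon)\}^{1/2}$ on $[\min s,\max t]$.*

*Proof.* A relevant contrast gives $|b|\le C\varepsilon$, and hence $\|\partial B\|_\infty\le C\varepsilon$.

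Apply Lemma A.1(a) with $B_1=B_2=B$. The function $G$ has a bounded Lipschitz constant and satisfies $|G-G\circ g|\le C\varepsilon$, where $g$ is the contraction in the proof of Theorem 1. If $\theta<1$ is the Lipschitz constant of $g$, iterating $j$ times bounds the oscillation of $G$ by $C(j\varepsilon+\theta^j)$.

Take $j\asymp\log(1/\varepsilon)$. By Lemma A.1(a), $B$ has oscillation at most $C\varepsilon\log(1/\varepsilon)$ on the overlapping intervals $s(\mathcal C)$ and $t(\mathcal C)$. Any lower level in $s(\mathcal X)$ reaches their union in boundedly many steps $s(x)\mapsto t(x)$, each changing $B$ by at most $C\varepsilon$. The oscillation bound thus holds on $[\min s,\max t]$.

Finally, use $|B'|\le\operatorname{osc}(B)/h+h\|B''\|_\infty$ and optimize over $h$. ∎

**Proof of Theorem 2.** *Lower bound.* Take $(b,B)$ in the definition of $\omega_n$ with $b\ge\omega_n/2$. Let $X$ be uniform and $Y\in\{-1,1\}$. Compare
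$$
E[Y\mid X,U]=0\qquad\text{with}\qquad E[Y\mid X,U]=c\{bX+B'(U)\}.
$$
For small $c$, both distributions belong to $\mathcal P$. The $\chi^2$ divergence for one observation is $c^2E[m_{b,B}(X)^2/p(X)]\le Cc^2/n$. Decreasing $c$ makes the total variation distance between the samples at most $1/2$. The two-point inequality proves (i).

*First stage.* Put $K_n=\lceil n^{2/11}\rceil$. With probability tending to one, each third of each cell contains of order $n/K_n$ observations. The rescaled within-cell Gram matrices are then uniformly nonsingular.

Given the covariates, each fit has bias $O(K_n^{-2})$, and its maximal stochastic error in a cell has fourth moment $O(K_n^2/n^2)$. Summing over cells shows that the largest uniform error of $\hat s,\hat t,\bar m$ is
$$
\epsilon_n=O_p(K_n^{-2}+K_n^{3/4}n^{-1/2})=O_p(n^{-4/11}).
$$

Put $(b_0,B_0)=(\beta-\tilde\beta,A-\tilde A)$. The definition of the pilot gives $\|m_{b_0,B_0}\|_\infty\le C\epsilon_n$. Since $2/11>1/6$, Lemma A.4 places $(b_0,B_0)$ in $\mathcal B_n$ with probability tending to one.

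Let $E_*$ denote expectation given the first half and all covariates. Taylor expansion gives, uniformly over $i$ and $(b,B)\in\mathcal B_n$,
$$
|E_*\hat\rho_i-m_{b_0,B_0}(X_i)|\le C\epsilon_n^2,\qquad
|\hat m_{b,B}(X_i)-m_{b,B}(X_i)|\le C(\gamma_n\epsilon_n+\epsilon_n^2). \tag{A.3}
$$
Both bounds are $O_p(n^{-35/66})$, which is $o_p(\lambda n^{-1/2})$ for either choice of $\lambda$.

*Weights.* Write $Z_i=\hat m_{\hat b,\hat B}(X_i)$, and let $|\cdot|$ be the Euclidean norm. The first-order condition for (3.1) and the symmetry of $\mathcal B_n$ give
$$
\Big|b-\sum_i\psi_i\hat m_{b,B}(X_i)\Big|\le\hat b\,(1-|Z|^2/\lambda^2)\quad\text{for all }(b,B)\in\mathcal B_n. \tag{A.4}
$$
In particular, $|Z|\le\lambda$ and $|\psi|\le\hat b/\lambda$.

Partition $\mathcal X$ into cells of length comparable to $n^{-2/3}$. With probability tending to one, each contains at least $cn^{1/3}$ second-half observations. On that event, every $f$ with a bounded Lipschitz constant satisfies
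$$
\|f\|_2^2\le Cn^{-1}\sum_if(X_i)^2+Cn^{-4/3}.
$$
With (A.3), this gives $\|m_{\hat b,\hat B}\|_2\le C\lambda n^{-1/2}$. A Lipschitz function with this norm is uniformly $O(n^{-1/3})$. Rescaling $(\hat b,\hat B)$ by a constant therefore yields, with probability tending to one,
$$
\hat b\le C\omega(\lambda n^{-1/2}),\qquad \max_i|Z_i|\le Cn^{-1/3}. \tag{A.5}
$$

*Expansion.* Put $\rho_i^\circ=\hat\rho_i-E_*\hat\rho_i$. Apply (A.3) and (A.4) to $(b_0,B_0)$, and use $\sum_i|\psi_i|\le\sqrt n\,|\psi|$. This gives
$$
\Big|\hat\beta-\beta-\sum_i\psi_i\rho_i^\circ\Big|\le\hat b+o_p(|\psi|). \tag{A.6}
$$

The $\rho_i^\circ$ are conditionally independent, with bounded fourth moments. Their variances are at least $\min p/M$, since the adjustment terms depend only on $(X_i,D_i)$. Also, $\max_i|E_*\hat\rho_i|=o_p(1)$.

Thus $\sum_i\psi_i\rho_i^\circ$ and $\hat v$ are $O_p(|\psi|)$. Whenever $\max_i|\psi_i|/|\psi|\to0$, Chebyshev's inequality makes $\hat v^2$ consistent in ratio for the conditional variance. Lyapunov's theorem then gives
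$$
\sum_i\psi_i\rho_i^\circ/\hat v\to_dN(0,1). \tag{A.7}
$$

For (ii), the rate and length follow from (A.5), (A.6), and $|\psi|\le\hat b$. If $|Z|\le n^{-1/6}$, the random sum is $o_p(\hat b)$, and the term $2\hat b$ ensures coverage. Otherwise, $\max_i|\psi_i|/|\psi|\le Cn^{-1/6}$, and (A.6)–(A.7) ensure coverage.

For (iii), (A.5) gives $\hat b=O_p(\lambda n^{-1/2})$, $|\psi|=O_p(n^{-1/2})$, and $\max_i|\psi_i|=o_p(n^{-1/2})$. Applying (A.4) to $(\gamma_n,0)$ gives
$$
\sum_i\psi_iX_i(\hat t_i-\hat s_i)\to_p1 .
$$
Hence $|\psi|\ge cn^{-1/2}$ with probability tending to one. The right side of (A.6) is $o_p(|\psi|)$, and (A.7) completes the proof. All the bounds used are uniform over $\mathcal P$. ∎

### A.5 Quadratic thresholds

**Proof of Corollary 1.** Here $\sigma x=-x$ and $\tau x=2-x$, so Assumption 2 holds and $\pi(x)=\operatorname{dist}(x,2\mathbb Z)$. Proposition 1 supplies Assumption 1. If $\xi_1<\xi_0$, then $O$ is empty, and Proposition 2 proves (i).

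Otherwise, write $u\in O$ as $u=s(\eta)=t(1-\xi)$, with $\eta\in[0,\eta_1]$, $\xi\in[\xi_0,\xi_1]$, and $\eta^2=\kappa(\xi^2-\xi_0^2)$. Then
$$
\pi_s(u)=\pi(\eta),\qquad \pi_t(u)=\pi(1-\xi),\qquad
\frac{|\pi_t'|}{|\pi_s'|}=\frac{d\xi}{d\eta}=\frac{\eta}{\kappa\xi}=\frac{\eta}{(\kappa^2\xi_0^2+\kappa\eta^2)^{1/2}} .
$$
This ratio is strictly increasing and concave in $\eta$, and it vanishes at zero.

For (ii), it suffices to find a compact interval with $\eta>0$ on which the ratio avoids one and both $\xi$ and $\eta$ move by at least two. Theorem 1(i) then applies.

If the ratio is below one on $[0,\eta_1)$, such an interval exists because $\xi_1-\xi_0>2$. Otherwise, the ratio equals one at some $\eta^*<\eta_1$. If $\eta^*>4$, concavity gives $\xi(\eta^*)-\xi_0\ge\eta^*/2>2$, so an interval below $\eta^*$ works. If $\eta^*\le4$, then $\eta_1-\eta^*>2$, so an interval above $\eta^*$ works.

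For (iii), take an integer $N\ge1$ and $\theta\in[1/4,1/2)$, and set
$$
\xi_0=N+1+\theta,\qquad \ell=N+1-\theta,\qquad \kappa=\frac{N^2}{(2N+3)(1-2\theta)} .
$$
Then $\eta_1=N$, $J=[\theta,1-\theta]$, and $\pi_s(\min O)\in\{0,1\}$.

The ordering $s<t$ requires $\kappa\{(x-1)^2-\xi_0^2\}<x^2$. On $[-\ell,\ell]$, the left side is negative unless $x\le-N-\theta$, in which case it is at most $N^2<x^2$. The speed ratio satisfies
$$
\frac{(1-2\theta)\eta}{N^2}\le\frac{\eta}{\kappa\xi}\le\frac{N}{\kappa\xi_1}<\frac{2(1-2\theta)}N\le1 .
$$
The sharp form of Theorem 1(ii) therefore applies, with $N$ inverse branches whose absolute derivatives equal this ratio.

For $N=1$, $\delta=0$. For fixed $N\ge2$, $\delta$ is continuous in $\theta$ by (CC), and the upper bound on the ratio gives $\delta\to0$ as $\theta\to1/2$.

For even $N$ and $\theta=1/4$, the $N/2$ branches with $\eta\ge N/2$ have absolute derivatives at least $1/(4N)$. Hence
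$$
\delta\ge\frac{\log(N/2)}{\log(4N)}\to1\quad\text{as }N\to\infty .
$$
The intermediate value theorem gives every $\delta\in(0,1)$. ∎
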